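\documentclass[reprint,prl,aps,amsmath,amssymb]{revtex4-2}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Quasiperiodic Optimal Control of an Information Engine with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A demon that moves a harmonic trap and pays a fixed cost $C$ for each exact position measurement extracts the most power from a memoryless overdamped particle by measuring at regular intervals. We prove that memory in the bath can rule out periodicity of any kind. We consider linear equilibrium baths that add two damped oscillations to the position autocorrelation, and we optimize the long-run net power over all adaptive measurement times and trap protocols, in continuous time. For every $0<C<k_BT/2$ there is a set of such baths, of positive Lebesgue measure and with autocorrelation arbitrarily close to the memoryless one, on which the optimal stationary schedule is unique and quasiperiodic. On this set every periodic schedule, and every policy with finitely many possible waiting times, is strictly suboptimal. The baths are tuned close to an instability, and the modulation of the schedule is small. The proof treats the schedule as the ground state of a frustrated chain. It gives a criterion, for analytic chains with exponentially decaying interactions, under which the global ground state is incommensurate for a positive measure of parameters.
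\end{abstract}

\maketitle

\textbf{Introduction.}

An information engine converts thermal fluctuations into work by measurement and feedback \cite{sagawa,parrondo}. For a particle in a harmonic trap, the best way to move the trap is known without measurements \cite{schmiedl}, after one measurement \cite{abreu}, and under periodic or continuous observation \cite{bauer,lucero,sandberg}. When measurements are costly, the demon must also decide when to look.

Panizon \cite{panizon} solved this joint problem for a memoryless overdamped particle, and the resulting feedback law has been confirmed experimentally \cite{reinalter}. In the steady state, measuring is profitable for $C<k_BT/2$. The optimal measurements are then evenly spaced, with a period given by the Lambert function. Baths with memory were left open. Timing matters more in such baths, since delayed pairs of measurements give access to work stored in hidden degrees of freedom \cite{muruga}.

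It is usual to assume a periodic schedule and optimize its period, and control theory gives some support to this practice. Even spacing is optimal in state-feedback problems where each sample reveals the whole state \cite{antunes}. In discrete-time Kalman filtering, periodic schedules come arbitrarily close to the optimum \cite{zhao}. Aperiodic schedules do occur for a scalar time series, where the optimal threshold policies generate mechanical words \cite{dance}, but there the measurements have to fit an external clock. This leaves a basic question. If the bath is stationary, there is one sensor, and no clock is imposed, does the optimal engine run in a cycle?

In this work we prove that it need not, and that the exceptions have positive measure. At every profitable cost, arbitrarily small additions to the autocorrelation can make the optimal waiting times oscillate with a frequency incommensurate with the measurement rate. The measurement times then form an incommensurately modulated crystal. To our knowledge this is the first proof of such behavior for an information engine, or for the continuous-time scheduling of a single sensor.

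The mechanism is the one behind incommensurate phases of frustrated lattices \cite{janssen,bak}. The classical rigorous theory of such ground states \cite{aubry,mather} rests on an order-preserving (ferromagnetic) interaction. Kolmogorov--Arnold--Moser (KAM) theory constructs quasiperiodic \emph{critical} configurations for more general interactions \cite{llave}, but an optimal control problem requires \emph{global} minimizers. Theorem~2 below provides them without any order-preserving assumption.

\vspace{12pt}
\textbf{Model and Control Problem.}
A particle at position $x$ is held in the trap $U=\frac12\kappa(x-\lambda)^2$ and coupled to a linear bath at temperature $T$. We set $k_BT=\kappa=1$. With the trap at rest at the origin, the position is a stationary Gaussian process $z(t)$. We take its autocorrelation to be
\begin{equation}\label{eq:c}
c(t)=\frac{e^{-|t|}+\sum_{a=1}^2w_ae^{-\Gamma_a|t|}\cos\Omega_at}{1+w_1+w_2},
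\end{equation}
with the main relaxation time as the unit of time. A \emph{bath} is a point $\m=(w_a,\Gamma_a,\Omega_a)_{a=1,2}\in(0,\infty)^6$, and we call the two added terms resonators. The number
\[
\varepsilon=\sum_aw_a(1+\Gamma_a+\Omega_a)
\]
controls the uniform distance of $c$ and its derivative from the memoryless case.

Equation~\eqref{eq:c} describes a generalized Langevin equation that obeys the fluctuation--dissipation theorem. Its friction kernel has Laplace transform $\hat\gamma(s)=[1/\hat c(s)-s]^{-1}$, whose real part is positive on the imaginary axis. The bath is therefore passive.

The system starts in equilibrium with $\lambda(0^-)=0$. When the trap moves,
\[
x(t)=\lambda(t)+z(t)-\int_{[0,t]}c(t-s)\,d\lambda(s),
\]
and the work done on the system, jumps included, is
\begin{equation}\label{eq:W}
W=\frac12\iint c(t-s)\,d\lambda(t)\,d\lambda(s)-\int z\,d\lambda .
\end{equation}

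A \emph{policy} on $[0,t_f]$ chooses measurement times $t_1<\dots<t_{n_f}$ and a trap path, both causally from the outcomes. Each measurement costs $C$ and reveals $x(t_k)$, or equivalently $z(t_k)$. We require that $\E n_f<\infty$ and that the total variation of $\lambda$ be square integrable. The optimal net power is
\[
\mathcal P^*=\limsup_{t_f\to\infty}\ \sup_{\rm policies}\ \frac{\E[-W-Cn_f]}{t_f}.
\]
The power of a given schedule is defined in the same way, by optimizing over the trap path only. We leave $\lambda(t_f)$ free. Prescribing $\lambda(t_f)=vt_f$, as in \cite{panizon}, subtracts the drag $\hat\gamma(0)v^2$ and does not affect the choice of schedule (Appendix~A).

\vspace{12pt}
\textbf{The Work Value of a Measurement.}
The trap can be optimized exactly. Let $\nu_k$ be the innovation of the $k$th measurement, that is, $z(t_k)$ minus its prediction from the earlier ones. Let $\Pi_t$ be the orthogonal projection onto the closed span of $\{z(s):s\ge t\}$, and define
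\[
G_k=\frac{\|\Pi_{t_k}\nu_k\|^2}{\|\nu_k\|^2}\in[0,1].
\]
This is a function of $t_1,\dots,t_k$ alone. Every policy satisfies
\begin{equation}\label{eq:value}
\E[-W]\le\frac12\,\E\sum_kG_k ,
\end{equation}
and for a prescribed schedule of finite density the bound is approached in the long run (Appendix~A). This is the separation principle of linear-quadratic-Gaussian control \cite{meier}, written in terms of the autocorrelation.

\vspace{12pt}
\textbf{The Schedule as a Ground State.}
Write $h_k=t_k-t_{k-1}$ for the gaps and $\ell_k=1-G_k$ for the losses. For a stationary random sequence of gaps, with $\ell_0$ computed from the infinite past, define the energy
\[
\cE_p(h)=\E[\ell_0+ph_0],\qquad \cE_{\min}(p)=\inf_h\cE_p(h).
\]
This describes a chain of particles on the time axis under a pressure $p$. A minimizing law is a \emph{ground state}. If $p$ is chosen so that
\begin{equation}\label{eq:p}
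\cE_{\min}(p)=1-2C,
\end{equation}
then a stationary ergodic schedule has the power
\begin{equation}\label{eq:power}
\frac{\frac12\E G_0-C}{\E h_0}=\frac p2-\frac{\cE_p(h)-\cE_{\min}(p)}{2\,\E h_0}.
\end{equation}

Without memory $\ell_k=e^{-2h_k}$. The gaps do not interact, and each takes the value $h_*$ given by
\begin{equation}\label{eq:lambert}
(1+2h_*)e^{-2h_*}=1-2C .
\end{equation}
This is the Lambert period of \cite{panizon}. With memory, $\ell_k$ depends on all earlier gaps.

\vspace{12pt}
\textbf{Quasiperiodic Optimal Scheduling.}
Our main result is the following.

\medskip
\noindent\textbf{Theorem 1.} \emph{Let $0<C<\frac12$ and $\delta>0$. There is a compact set of baths \eqref{eq:c} with $\varepsilon<\delta$, of positive Lebesgue measure in $\mathbb R^6$, with the following property. For each bath in the set there are a nonconstant analytic $2\pi$-periodic function $H>0$ and an angle $q$, with $q/2\pi$ irrational, such that:}

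\emph{(i) For every $\phi$, the schedule}
\begin{equation}\label{eq:qp}
t_k-t_{k-1}=H(\phi+kq)
\end{equation}
\emph{has the optimal power $\mathcal P^*$, and $\mathcal P^*>0$.}

\emph{(ii) With $\phi$ uniformly distributed, \eqref{eq:qp} is the only stationary ergodic sequence of gaps with this power.}

\emph{(iii) Let $S\subset(0,\infty)$ have finitely many points in each bounded interval. The optimal power among all policies with gaps in $S$, adaptive or not, is strictly less than $\mathcal P^*$.}
\medskip

Part (iii) covers every periodic schedule, however many measurements its period contains. It also covers every controller that measures only on the ticks of a clock.

\vspace{12pt}
\textbf{The Modulational Instability.}
The two resonators have different roles. Consider a small modulation $\cos kq$ of a uniform gap $\bar h\approx h_*$, and put $r=e^{-\bar h}$.

The first resonator is tuned so that during one gap it turns by a quarter cycle, modulo whole cycles, and decays by a factor $R$. It frustrates the chain by penalizing both slow modulations and alternation. To leading order, the $q$-dependent part of the stiffness is a positive multiple of
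\begin{equation}\label{eq:J}
J(q)=\frac{r^2}{1+R^4-2R^2\cos q}+\frac{\tilde r^2}{1+R^4+2R^2\cos q},
\end{equation}
where
\[
\tilde r^2=\frac{R^2(1+r^2)^2-r^2(1-R^2)^2}{(1+R^2)^2}.
\]
When $\tilde r$ is close to $r$, the function $J$ is strictly convex in $\cos q$ and has an interior minimum at
\begin{equation}\label{eq:qJ}
\cos q_J=\frac{1+R^4}{2R^2}\,\frac{\tilde r-r}{\tilde r+r}.
\end{equation}

The second resonator is much faster and has almost died out after one gap. Its faint echo adds a term $g\cos y_k$, with $y_k=\Omega_2(h_k-\bar h)$, to the rescaled energy of each gap. This lowers the stiffness by $g$ at every wave number and supplies a positive quartic term. As $g$ grows, even spacing gives way continuously to a modulation with wave number near $q_J$.

\vspace{12pt}
\textbf{From Instability to Global Optimality.}
An instability alone does not prove Theorem~1. The modulation could lock to a nearby rational frequency for almost every bath, as in a complete devil's staircase \cite{bak}, or a quite different schedule could do better. The next theorem excludes both possibilities.

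We call a function of a sequence $y$ \emph{local} if it equals $\sum_{n\ge0}f_n(y_{-n},\dots,y_n)$, where the $f_n$ are holomorphic when each variable lies in a fixed complex neighborhood of its real range, and $\sum_ne^{an}\sup|f_n|<\infty$ for a fixed $a>0$. The infimum of this sum over all such representations is the local norm.

Let $e_\m$ be real local functions on $[-L,L]^{\mathbb Z}$, locally Lipschitz in a parameter $\m$ that ranges over an open set $\mathcal U\subset\mathbb R^d$. For stationary $y$ put $\cE(y)=\E e_\m(y)$. Assume that $e_\m(0)=0$ and that $y=0$ is a critical point of $\cE$. The quadratic part of $\cE$ is $\frac12\langle y,Ey\rangle$, where $\langle y,y'\rangle=\E y_0y_0'$ and $E$ is the convolution operator with symbol
\[
E(q)=\sum_{j,k}\partial_k\partial_{k+j}e_\m(0)\,e^{ijq}.
\]
Put $\alpha=\min_qE(q)$.

\medskip
\noindent\textbf{Theorem 2.} \emph{There is an absolute integer $N$ with the following property. Suppose that:}

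\emph{(H1) For each $\m$, the minimum of $E$ is nondegenerate and attained only at $\pm q_0(\m)$, where $0<q_0<\pi$ and $e^{2ijq_0}\ne1$ for $1\le j\le N$.}

\emph{(H2) For some $c_0>0$, all $\m$ and all stationary $y$,}
\[
\cE(y)\ge\tfrac12\alpha\,\E y_0^2+c_0\,\E y_0^4 .
\]

\emph{(H3) There are a compact $\mathcal B\subset\mathcal U$ and $\delta_0>0$ such that, for all small $\mu>0$, the function $q_0$ varies by at least $\delta_0$ on some connected subset of $\mathcal B\cap\{\alpha=-\mu\}$.}

\emph{Then, on a compact set of parameters of positive measure, $\cE$ has a unique ground state. It is $y_k=H(\phi+kq)$, with $H$ analytic, $2\pi$-periodic and nonconstant, $\phi$ uniform, and $q/2\pi$ irrational.}
\medskip

Appendix~B verifies these hypotheses for the engine and deduces Theorem~1. Appendices C--E prove Theorem~2. A normal form first writes the energy as a sum of squares, up to a small error. A KAM iteration then gives an exact quasiperiodic critical configuration. The only obstruction to its optimality is a single number $\sigma$, and we show that $\sigma$ vanishes on a set of positive measure.

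\vspace{12pt}
\textbf{Conclusion.}
Cyclic operation is not a general property of optimal information engines. It can fail with a harmonic trap, Gaussian noise, one temperature and one ideal sensor, and it can fail at every profitable cost. In a linear bath, memory leaves the separation of measurement and control intact. Its effect is to make the waiting times interact, and this interaction can be frustrated.

The theorem concerns the structure of the exact optimum. Our baths are tuned, their measure may be very small, and long periodic schedules come arbitrarily close to $\mathcal P^*$. If the resonators' frequencies and damping rates are held fixed and their weights are small enough, even spacing remains optimal (Appendix~B). We do not know how large the advantage of a modulated schedule can be. We also do not know whether it can occur in a purely relaxational fluid, where $c(t)$ is completely monotone.

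\appendix

\section{A. Reduction to a Ground-State Problem}

\subsection*{The Optimal Trap Protocol}

Regard the closed span of the variables $z(t)$ as an abstract Hilbert space with vectors $\mathsf z_t$, so that $\langle\mathsf z_t,\mathsf z_s\rangle=c(t-s)$. For the realized measurement times, let $\mathsf e_k$ be the Gram--Schmidt orthonormalization of the $\mathsf z_{t_k}$. Put $\mathsf f_k=\Pi_{t_k}\mathsf e_k$, so that $\|\mathsf f_k\|^2=G_k$.

Let $\epsilon_k$ be the observed normalized innovation. Since $t_k$ is chosen from earlier outcomes, $\epsilon_k$ is standard normal given those outcomes. After $n$ measurements the posterior mean of $z(t)$ is $\sum_{k\le n}\epsilon_k\langle\mathsf e_k,\mathsf z_t\rangle$. With $\mathsf F=\int\mathsf z_t\,d\lambda$ and $\mathsf M=\sum_k\epsilon_k\mathsf f_k$,
\[
\E\int z\,d\lambda=\E\sum_k\epsilon_k\Big\langle\mathsf f_k,\int_{[t_k,t_f]}\mathsf z_t\,d\lambda\Big\rangle=\E\langle\mathsf M,\mathsf F\rangle .
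\]
The last step holds because $\mathsf f_k$ and the trap path before $t_k$ are fixed before $\epsilon_k$ is drawn. Since $\mathsf M$ is a sum of martingale differences, Eq.~\eqref{eq:W} becomes
\begin{equation}\label{eq:square}
\E[-W]=\tfrac12\E\sum_kG_k-\tfrac12\E\|\mathsf F-\mathsf M\|^2 .
\end{equation}
This proves \eqref{eq:value}.

The next subsection shows that each $\mathsf f_k$ is a time translate of a vector in the unit ball of a fixed finite-dimensional space. Hence $\mathsf f_k$ is within any given $\eta$ of $\int\mathsf z_t\,d\lambda_k$, for measures $d\lambda_k$ supported in $[t_k,t_k+T_\eta]$ and of uniformly bounded variation. For a prescribed schedule, the causal protocol $\lambda=\sum_k\epsilon_k\lambda_k$ loses at most $\eta^2/2$ per measurement in \eqref{eq:square}, apart from a boundary term.

Now suppose that $\lambda(t_f)=vt_f$ is imposed. We have $\E\|\mathsf F-\mathsf M\|^2\ge\|\E\mathsf F\|^2$. Testing $\E\mathsf F$ against $\int\mathsf z_t\,dt$, taken over $[-\sqrt{t_f},t_f+\sqrt{t_f}]$, bounds this below by $2\hat\gamma(0)v^2t_f-o(t_f)$. (The same projection applied to a vector whose scalar product with every $\mathsf z_t$, $0\le t\le t_f$, is exactly constant gives the bound uniformly in $\lambda$; such a vector is obtained by correcting the finitely many exponential end terms.) The bound is approached by adding a uniform motion to the protocol above and removing its $O(\sqrt{t_f})$ random displacement during a final interval of length $t_f^{2/3}$. This remark on the endpoint is not used below.

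\subsection*{State-Space Form}

Let $X=(X_0,X_1,X_2)\in\mathbb R\times\mathbb C^2\cong\mathbb R^5$ be the stationary Ornstein--Uhlenbeck process with identity covariance and relaxation matrix
\[
\mathsf A=\operatorname{diag}(1,\Gamma_1-i\Omega_1,\Gamma_2-i\Omega_2).
\]
Since $G_k$ does not depend on the normalization of $z$, we may take $z=b\cdot X$ with $b=(1,\sqrt{w_1},\sqrt{w_2})$.

Let $P$ be the covariance of $\Pi_0X(0)$. Then $0\le P\le1$ and $Pb=b$. Let $\Sigma$ be the error covariance of $X(t_k)$ just before the $k$th measurement, and let $\mathbf g=\operatorname{Cov}(X(t_k),\nu_k)=\Sigma b$. The Markov property gives $\Pi_{t_k}\nu_k=\mathbf g\cdot\Pi_{t_k}X(t_k)$, so
\begin{equation}\label{eq:G}
G_k=\frac{\mathbf g^TP\mathbf g}{\|\nu_k\|^2},\qquad\|\nu_k\|^2=b\cdot\mathbf g .
\end{equation}

To find $P$, write $z(t)=\int_t^\infty f(s-t)\,dB(s)$, where $\hat f$ is the minimum-phase spectral factor. The range of $\Pi_0$ is then spanned by the increments of the Brownian motion $B$ on $[0,\infty)$. For $t\ge0$ we have $\operatorname{Cov}(X(0),z(t))=e^{-\mathsf A^Tt}b$. Hence $\Pi_0X(0)=\int_0^\infty e^{-\mathsf A^Tt}\mathbf l\,dB(t)$ with $\mathbf l=\hat f(\mathsf A^T)^{-1}b$, and
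\begin{equation}\label{eq:lyap}
\mathsf A^TP+P\mathsf A=\mathbf l\,\mathbf l^T\ge0 .
\end{equation}
The spectral density is rational and positive, and it decays as the inverse square of the frequency. So $\hat f$ and $P$ depend smoothly on the bath.

\subsection*{Two Uniform Estimates}

First, for every schedule,
\begin{equation}\label{eq:C0}
|\ell_k-e^{-2h_k}|=O(\sqrt\varepsilon).
\end{equation}
To see this, put $r_k=e^{-h_k}$ and $Y_k=z(t_k)-r_kz(t_{k-1})$. The contribution $\xi$ of $X_0$ to $Y_k$ has variance $1-r_k^2$. It is independent of the earlier measurements and of the resonators. The rest of $Y_k$ has variance
\[
\sum_aw_a\big(1+r_k^2-2r_ke^{-\Gamma_ah_k}\cos\Omega_ah_k\big)\le\varepsilon(1-r_k^2),
\]
because $2he^{-h}\le1-e^{-2h}$. Thus $\|\nu_k-\xi\|\le\sqrt\varepsilon\|\xi\|$. Projecting $\xi$ onto $z(t_k)$ and onto $X(t_k)$ shows that $\|\Pi_{t_k}\xi\|^2/\|\xi\|^2$ lies between $(1-r_k^2)/|b|^2$ and $1-r_k^2$. This gives \eqref{eq:C0}.

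Second, the filter forgets exponentially fast. Suppose two error covariances satisfy $\Sigma'\ge(1-\eta)\Sigma$, which is always true for $\eta=1$. A measurement preserves this inequality, since the update is monotone and homogeneous. A gap $h$ maps $\Sigma$ to
\[
\Sigma_{\rm new}=F\Sigma F^T+1-FF^T,\qquad F=e^{-\mathsf Ah}.
\]
Since $\Sigma\le1$, we have $F\Sigma F^T\le\|F\|^2\Sigma_{\rm new}$. So $\eta$ is multiplied by $\|F\|^2=e^{-2h\min(1,\Gamma_1,\Gamma_2)}$. Consequently, if two schedules share their last $n$ gaps, then
\begin{equation}\label{eq:forget}
|\ell_k-\ell_k'|=O(e^{-an}).
\end{equation}
The constants depend only on lower bounds for those gaps and for $\Gamma_1,\Gamma_2$.

\subsection*{Exclusion of Short and Long Gaps}

Fix $h_*$ and a lower bound for $\Gamma_1,\Gamma_2$, and let $I=[0.95h_*,1.05h_*]$. Let $p$ be close to $2e^{-2h_*}$, and replace every gap outside $I$ by $h_*$.

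Each replacement lowers $e^{-2h}+ph$ by at least a fixed positive amount. By \eqref{eq:C0} and \eqref{eq:forget}, the term $\ell_k-e^{-2h_k}$ changes by $O(\min(\sqrt\varepsilon,e^{-an}))$ at distance $n$ from the last replaced gap. These changes add up to $O(\sqrt\varepsilon\ln(1/\varepsilon))$ per replacement. For small $\varepsilon$, the replacement therefore strictly lowers the energy of any stationary sequence that has gaps outside $I$. Since $\ell_0$ is continuous on the compact space $I^{\mathbb Z}$, ground states exist, and all their gaps lie in $I$.

The same replacement applies to a finite schedule. Repeating the result periodically changes its total loss per period by $O(1)$, by \eqref{eq:forget}. Hence every schedule in $[0,t_f]$ satisfies
\begin{equation}\label{eq:finite}
\sum_k\ell_k+pt_f\ge n_f\,\cE_{\min}(p)-O(1).
\end{equation}
When \eqref{eq:p} holds, Eqs.~\eqref{eq:value}, \eqref{eq:power} and \eqref{eq:finite} give $\mathcal P^*=p/2$.

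\section{B. Construction of the Baths}

Fix $C$, and let $h_*$ solve \eqref{eq:lambert}. For $r=e^{-h_*}$, the difference $\tilde r-r$ changes sign at the value $R\in(0,1)$ where $R^2+R^{-2}=2\cosh^2h_*$. Near this value, $q_J$ in \eqref{eq:qJ} is a continuous nonconstant function of $R$. Choose an interval $[R_-,R_+]$ there such that $q_J(R_-)\ne q_J(R_+)$, and such that $e^{2ijq_J}\ne1$ throughout for $1\le j\le N$.

Put $\beta_*=4e^{-2h_*}\sinh h_*$ and consider the box
\[
|\bar h-h_*|\le\eta,\quad \beta_*/2\le\beta\le2\beta_*,\quad R_-\le R\le R_+ .
\]
To each of its points we assign the bath
\begin{gather*}
\Omega_1\bar h=2\pi n_1+\pi/2,\qquad e^{-\Gamma_1\bar h}=R,\\
\Omega_2\bar h=2\pi n_2,\quad e^{-\Gamma_2\bar h}=\Omega_2^{-1/2},\quad w_2=\beta\,\Omega_2^{-3/2},
\end{gather*}
and the pressure $p$ for which the uniform sequence $\bar h$ is a critical point of $\cE_p$.

We choose, in this order, $\eta$ small, the integer $n_1$ large, $w_1$ small, and the integer $n_2$ large. Then $\varepsilon$ is as small as we wish. Below, $o(\cdot)$ refers to $n_2\to\infty$. The constants in $O(w_1^k)$ may depend on $n_1$ but not on $n_2$. Functions are estimated in local norm, uniformly on the box.

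\subsection*{The Matrix $P$}

The positive semidefinite matrix \eqref{eq:lyap} has trace $O(\Gamma_2)$, and hence norm $O(\Gamma_2)$. Also $\mathsf A=\Omega_2\mathsf J+O(\Gamma_2)$, where the antisymmetric matrix $\mathsf J$ rotates $X_2$ by a right angle and annihilates $X_0$ and $X_1$. Therefore
\[
[P,\mathsf J]=O(\Gamma_2/\Omega_2)=o(\sqrt{w_2}).
\]
Up to $o(\sqrt{w_2})$, the block of $P$ that couples $X_2$ to $(X_0,X_1)$ thus vanishes, and the $X_2$ block is scalar. The identity $Pb=b$ now shows that the $X_2$ block is $1+o(1)$. It also shows that the $(X_0,X_1)$ block is $\tilde P+o(w_2)$, where
\[
\tilde P=\frac{b'b'^T}{1+w_1}+P_\perp,\qquad b'=(1,\sqrt{w_1}),
\]
and $P_\perp$ is the compression of that block to $b'^\perp$.

Moreover $P_\perp=O(w_1)$. Indeed, the spectral density of $\re X_1$ is at most a constant times that of $X_0$. So the covariance of $X_1(0)$ with any unit vector in the span of $z$ is $O(\sqrt{w_1})$. A unit vector of $b'^\perp$ also has $X_0$ component $O(\sqrt{w_1})$, and the claim follows.

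\subsection*{Expansion of the Loss}

For gaps near $I$, the variables $Y_j$ with $j\le k$ span the first measurements up to time $t_k$. Put $\Lambda_{a,k}=e^{(-\Gamma_a+i\Omega_a)h_k}$. The Gram matrix of the $Y_j$ is
\begin{align*}
\mathcal G_{kk}&=1-r_k^2+\sum_aw_a(1+r_k^2-2r_k\re\Lambda_{a,k}),\\
\mathcal G_{kj}&=\sum_aw_a\re\chi_{a,kj}\qquad(j<k),\\
\chi_{a,kj}&=(\Lambda_{a,k}-r_k)(1-r_j\Lambda_{a,j})\prod_{j<i<k}\Lambda_{a,i}.
\end{align*}
The covariance of $Y_j$ with $X_0(t_0)$ is $(1-r_j^2)\prod_{j<i\le0}r_i$. Its covariance with $X_a(t_0)$ is $\sqrt{w_a}(1-r_j\Lambda_{a,j})\prod_{j<i\le0}\Lambda_{a,i}$. With $\mathcal G$ restricted to indices $j\le0$,
\[
\nu_0=\sum_j(\mathcal G^{-1})_{0j}Y_j\big/(\mathcal G^{-1})_{00}.
\]

The off-diagonal entries of $\mathcal G$ are small and decay exponentially, so the Neumann series of $\mathcal G^{-1}$ converges in local norm. This holds uniformly in $n_2$ if we treat $\Lambda_{2,k}$ and $\bar\Lambda_{2,k}$ as independent variables in the disc of radius $\frac12$. By \eqref{eq:G},
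\begin{equation}\label{eq:split}
\ell_0=\ell^{(1)}(h)+w_2\,\mathcal R(h,\Lambda_2,\bar\Lambda_2),
\end{equation}
where $\mathcal R$ is bounded and $\ell^{(1)}$ is computed with $w_2=0$ and the matrix $\tilde P$. By the form of $P$, the function $\mathcal R$ is symmetric under $\Lambda_2\leftrightarrow\bar\Lambda_2$ up to $o(1)$.

Let $\mathbf g_\perp$ be the part of $\mathbf g$ orthogonal to $b$. Since $Pb=b$,
\begin{equation}\label{eq:perp}
G_0=\frac{\|\nu_0\|^2}{|b|^2}+\frac{\mathbf g_\perp^TP\mathbf g_\perp}{\|\nu_0\|^2}.
\end{equation}
To leading order, the $X_a$ component of $\mathbf g_\perp$ is $\sqrt{w_a}\,r_0(r_0-\Lambda_{a,0})$. It follows that
\begin{equation}\label{eq:R}
\begin{split}
\mathcal R={}&2r_0\re\Lambda_{2,0}-2r_0^2-\frac{r_0^2|r_0-\Lambda_{2,0}|^2}{1-r_0^2}\\
&+O(w_1)+o(1).
\end{split}
\end{equation}

The same series proves the remark in the Conclusion. For fixed $\Gamma_a$ and $\Omega_a$ it gives $\ell_0=e^{-2h_0}+O(w_1+w_2)$ as a local function of $h$. For small weights the energy is then strictly convex on $I$-valued sequences, and its ground state is uniform.

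\subsection*{The First Resonator}

Apply \eqref{eq:perp} to $\ell^{(1)}$. Since $P_\perp=O(w_1)$, the second term is a function of $h_0$ alone, up to $O(w_1^3)$. Expanding the first term gives
\[
\ell^{(1)}=f_0(h_0)+w_1^2\sum_{j<0}\frac{(\re\chi_{1,0j})^2}{1-r_j^2}+O(w_1^3),
\]
where $f_0(h)=e^{-2h}+O(w_1)$.

Use $(\re\chi)^2=\frac12|\chi|^2+\frac12\re\chi^2$. Summed along the chain, both parts have the form
\[
\sum_{j<k}f(h_k)\tilde f(h_j)\prod_{j<i<k}\zeta(h_i),
\]
with $\zeta=|\Lambda_1|^2$ and $\zeta=\Lambda_1^2$ respectively. At a uniform sequence, the Hessian entry of such a sum at distance $j\ge1$ is
\[
(1-\zeta)^2\zeta^{j-1}\Big(\frac f{1-\zeta}\Big)'\Big(\frac{\tilde f}{1-\zeta}\Big)' .
\]
At $\bar h$ we have $\Lambda_1=iR$ and $\Lambda_1'=i\Omega_1\Lambda_1+O(1)$. We also have
\[
\partial_\Lambda\frac{(\Lambda-r)^2}{1-\Lambda^2}=\partial_\Lambda\frac{(1-r\Lambda)^2}{1-\Lambda^2}=\frac{2(\Lambda-r)(1-r\Lambda)}{(1-\Lambda^2)^2}.
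\]
To leading order in $\Omega_1$ and $w_1$, the Hessian entry of $\E\ell^{(1)}$ at distance $j$ is therefore
\[
\frac{2w_1^2\Omega_1^2}{1-r^2}\big[r^2R^{2j}+\tilde r^2(-R^2)^j\big].
\]
Summing the geometric series gives its symbol,
\begin{equation}\label{eq:E1}
\begin{split}
E^{(1)}(q)={}&E_0+\frac{2w_1^2\Omega_1^2(1-R^4)}{1-r^2}\\
&\times\big[J(q)+O(\Omega_1^{-1})+O(w_1)\big].
\end{split}
\end{equation}
Here $E_0=4e^{-2\bar h}+O(w_1)$ does not depend on $q$, and the errors are small in $C^2$.

\subsection*{The Second Resonator}

By \eqref{eq:split}, $p=2e^{-2\bar h}+O(w_1)+o(1)$, so Appendix~A applies. A ground state has its gaps in $I$ and almost surely solves the Euler--Lagrange equations. So does the uniform sequence $\bar h$.

On $I^{\mathbb Z}$ the Hessian of $\ell^{(1)}$, summed along the chain, is uniformly diagonally dominant. Subtracting the two sets of equations therefore gives
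\[
\sup_k|h_k-\bar h|\lesssim w_2\big(1+\Omega_2\sup_k|\Lambda_{2,k}|\big).
\]
Since $h_k\ge0.9\bar h$, the right side is $O(\Omega_2^{-0.95})$. This implies $|\Lambda_{2,k}|\le2\Omega_2^{-1/2}$, which improves the right side to $O(\Omega_2^{-1})$. Thus every solution in $I^{\mathbb Z}$ satisfies
\[
|y_k|<L,\qquad y_k=\Omega_2(h_k-\bar h),
\]
with $L$ independent of $n_2$.

For bounded complex $y_k$ we have $\Lambda_{2,k}=\Omega_2^{-1/2}e^{iy_k}(1+o(1))$. Expand $\mathcal R$ at $h=\bar h$, $\Lambda_2=0$. Apart from a constant, only the terms linear in $\Lambda_2$ and $\bar\Lambda_2$ survive multiplication by $\Omega_2^2w_2$. The symmetry of $\mathcal R$ combines them into cosines. Hence
\begin{equation}\label{eq:limit}
\begin{split}
\cE(y)&:=\Omega_2^2\big[\cE_p(h)-\cE_p(\bar h)\big]\\
&=\tfrac12\langle y,E^{(1)}y\rangle+g\,\E(\cos y_0-1)+\E f(y).
\end{split}
\end{equation}
Here $f=o(1)$ in local norm, and by the choice of $p$ we may take $f$ without constant or linear part. By \eqref{eq:R},
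\[
g=\beta/\sinh\bar h+O(w_1)+o(1).
\]

\subsection*{Verification of the Hypotheses}

\textbf{(H1).} The symbol of \eqref{eq:limit} is $E=E^{(1)}-g+o(1)$. By \eqref{eq:E1}, its minimum is nondegenerate and is attained only at $\pm q_0$, with $q_0$ as close to $q_J$ as we wish.

\textbf{(H2).} Write $\|y\|_k^k=\E|y_0|^k$. On $[-L,L]$ we have $\cos y-1+y^2/2\gtrsim y^4$. So the part of \eqref{eq:limit} of order four and higher is at least $2c_0\|y\|_4^4$, for some $c_0>0$.

The cubic part has coefficients of total size $o(1)$. Choose a smooth even Fourier multiplier equal to one near $\pm q_0$, such that no three frequencies in its support add up to zero modulo $2\pi$. Let $y'$ be the image of $y$ under this multiplier. The cubic part vanishes on $y'$. Moreover
\[
\|y'\|_4\lesssim\|y\|_4,\qquad\|y-y'\|_2^2\lesssim\langle y,(E-\alpha)y\rangle .
\]
By H\"older's inequality, the cubic part is at most $o(1)\langle y,(E-\alpha)y\rangle^{1/2}\|y\|_4^2$ in absolute value. It is absorbed by $\frac12\langle y,(E-\alpha)y\rangle+c_0\|y\|_4^4$, which proves (H2).

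\textbf{(H3).} We use the continuation theorem \cite{leray} in the following form. Let $F_1,F_2$ be continuous on a three-dimensional box, and let $F_i$ have strictly opposite signs on the two faces normal to the $i$th axis. Then their common zeros contain a connected set that meets both remaining faces.

By \eqref{eq:C0}, $\cE_{\min}(p)$ is close to $(1+2\bar h)e^{-2\bar h}$. So $F_1=\cE_{\min}(p)-1+2C$ has opposite signs on the two $\bar h$ faces. Likewise $\alpha$ is close to $4e^{-2\bar h}-\beta/\sinh\bar h$, so for small $\mu$ the function $F_2=\alpha+\mu$ has opposite signs on the two $\beta$ faces. We obtain a connected set on which \eqref{eq:p} holds, $\alpha=-\mu$, and $R$ runs from $R_-$ to $R_+$. Along it, $q_0$ varies by at least $\delta_0=\frac12|q_J(R_+)-q_J(R_-)|$.

It remains to use the bath itself as the parameter. Let $\mathcal B$ be the compact set of baths assigned to points of the box where \eqref{eq:p} holds and $|\alpha|\le\mu_0$. By \eqref{eq:E1}, we can take $\mu_0$ so small that $E(0)\gtrsim w_1^2$ there. By \eqref{eq:limit}, the energy of uniform sequences is then strictly convex for $|y|\le L$. So $\bar h$ is the only uniform critical point in $I$, and it is nondegenerate.

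For baths near $\mathcal B$, define $p$ by \eqref{eq:p}. This $p$ is locally Lipschitz, because $\cE_{\min}$ is Lipschitz in the bath and increases in $p$ with slope at least $0.95h_*$. Define $\bar h$ by the implicit function theorem. The confinement $|y_k|<L$ and the expansion \eqref{eq:limit} persist, with small errors, on a neighborhood $\mathcal U$ of $\mathcal B$. Hence so do (H1) and (H2).

\subsection*{Proof of Theorem 1}

Theorem~2 gives a compact set of baths of positive measure for which \eqref{eq:qp} is the unique ground state. Parts (i) and (ii) follow from \eqref{eq:power}, the identity $\mathcal P^*=p/2$, and the unique ergodicity of irrational rotations.

For (iii), the replacement of Appendix~A puts all gaps in the finite set $(S\cap I)\cup\{h_*\}$. Stationary sequences with values in this set form a compact family that does not contain the ground state. Their least energy is therefore $\cE_{\min}(p)+\Delta$ for some $\Delta>0$, and \eqref{eq:finite} holds with this larger constant. Thus
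\begin{align*}
\sum_k(G_k-2C)&\le\min(n_f,\ pt_f-\Delta n_f)+O(1)\\
&\le\frac{pt_f}{1+\Delta}+O(1).
\end{align*}
By \eqref{eq:value}, the power is at most $\mathcal P^*/(1+\Delta)$.

\section{C. Normal Form of the Energy}

We now prove Theorem~2. The parameter ranges over the part of a compact neighborhood of $\mathcal B$ where $-2\mu\le\alpha\le-\mu/2$, and $\mu$ is small. Implied constants and decay rates may depend on $N$ and on the family, but not on $\mu$. The integer $N$ is fixed in Appendix~D.

\subsection*{Ground States Are Uniformly Small}

Almost every realization $y$ of a ground state has the following property: setting $y_k=0$ for $|k|\le n$ does not lower its total energy. Otherwise we could make this change wherever it helps along a sparse, randomly shifted lattice, and lower $\cE$. By sparse periodic repetition, (H2) also holds for finitely supported sequences, with sums in place of expectations.

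Apply this to the restriction of $y$ to $[-n,n]$, and bound its interaction with the rest of the sequence. The result is
\[
\sum_{|k|\le n}y_k^4\lesssim\mu(n+1)+\sum_{|k|\le n}e^{-a(n-|k|)}|y_k| .
\]
For $n=m=\lfloor\mu^{-4/5}\rfloor$ the right side is $O(1)$. By H\"older's inequality, $\sum_{|k|\le m}|y_k|\lesssim m^{3/4}$. Averaging the displayed inequality over $0\le n\le m$ now gives $y_0^4\lesssim\mu m+m^{-1/4}$. Hence
\begin{equation}\label{eq:sup}
\sup_k|y_k|\lesssim\mu^{1/20}.
\end{equation}

\subsection*{Completing the Square}

We group the sites in pairs. From now on we allow all laws that are stationary under the shift by one pair, and $e$ and $\cE$ denote energies per pair. A random shift makes such a law fully stationary without changing its energy, so (H2) and \eqref{eq:sup} still apply.

Put $\omega_0=2q_0$ and
\begin{equation}\label{eq:Z}
Z_j=y_{2j+1}-e^{-iq_0}y_{2j},\qquad V_j=Z_{j+1}-e^{i\omega_0}Z_j .
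\end{equation}
Then $V_j=v_{2j+1}+e^{iq_0}v_{2j}$, where $v_k=y_{k+2}-2y_{k+1}\cos q_0+y_k$. By (H1), $E-\alpha$ equals $(2\cos q-2\cos q_0)^2$ times a positive analytic function. So the quadratic part of the energy is
\[
\E\Big[\sum_jV_0\cdot M_jV_j+\tfrac12\alpha(y_0^2+y_1^2)\Big].
\]
Here $\mathbb C\cong\mathbb R^2$, and the real $2\times2$ matrices $M_j$ decay exponentially and define a symmetric, strictly positive convolution operator.

We treat $\alpha$ in this expression as a variable of degree two, and give $Z$ degree one. Write $f\cong f'$ if two functions have the same mean under every stationary law.

\medskip
\noindent\textbf{Lemma.} \emph{After a near-identity polynomial change of the single-site variable $Z$,}
\begin{equation}\label{eq:NF}
e\cong\Phi(|Z_0|^2)+\sum_{i,j}D_i\cdot B_{ij}D_j+e_{>N},
\end{equation}
\emph{where $D_j=Z_{j+1}-e^{i\vartheta(|Z_j|^2)}Z_j$. The real functions $\Phi$ and $\vartheta-\omega_0$ are polynomials in $|Z|^2$ and $\alpha$ without constant term. The matrices $B_{ij}-\delta_{i0}M_j$ are local functions of positive degree that decay exponentially in $|i|+|j|$. The remainder $e_{>N}$ is local and contains only terms of degree greater than $N$. All of these depend continuously on $\m$.}
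\medskip

\textbf{Proof.} The statement holds with a remainder of degree at least three. Suppose it holds with a remainder of degree at least $n$, where $3\le n\le N$. All terms are at least quadratic in $Z$, and the steps below preserve this property. We express the part of degree $n$ through $Z_0$ and the $V_j$, and work modulo terms of higher degree.

\begin{enumerate}
\item Terms with two or more factors $V$ are absorbed in $B$, because $V_j$ and $D_j$ agree to lowest order. We do this whenever such terms appear.

\item A term without $V$ is a multiple of $f(Z_0)=\alpha^lZ_0^k\bar Z_0^{k'}$. If $k=k'$, it goes into $\Phi$. Otherwise we use
\begin{align*}
0&\cong f(Z_1)-f(Z_0)\\
&=(e^{i(k-k')\omega_0}-1)f(Z_0)+O(V_0)
\end{align*}
and (H1) to trade it for terms that contain $V_0$.

\item After a shift, the terms linear in $V$ take the form $V_0\cdot Q(Z_0)$, where $Q$ is a polynomial map of degree $n-1$. Substituting $D_j=D_j^{\rm new}+\psi(Z_j)$, with $\psi$ of degree $n-1$, changes $Q$ to $Q+2\mathcal M\psi$. Here
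\[
(\mathcal M\psi)(Z)=\sum_jM_j\psi(e^{ij\omega_0}Z).
\]
On homogeneous polynomial maps, with the real $L^2$ product on the unit circle, $\mathcal M$ is positive definite. This is because $\psi(e^{i(\theta+j\omega_0)})$ is a stationary sequence when $\theta$ is uniform. So $\psi=-\frac12\mathcal M^{-1}Q$ removes these terms.

\item Before step 3 we may add any multiple of $\alpha^l(|Z_1|^{2k}-|Z_0|^{2k})\cong0$, where $2l+2k=n$. This adds to $Q$ a multiple of $\alpha^l\psi_k$, with $\psi_k=e^{i\omega_0}Z|Z|^{2k-2}$. Since $\langle\psi_k,\mathcal M^{-1}\psi_k\rangle>0$, we can make the coefficient of each $\alpha^l\psi_k$ in $\psi$ purely imaginary. These monomials are then absorbed in $\vartheta$.

\item The other monomials of $\psi$ are multiples of $\alpha^lZ^k\bar Z^{k'}$ with $k-k'\ne1$. By (H1), their sum equals $\chi(e^{i\omega_0}Z)-e^{i\omega_0}\chi(Z)$ for a polynomial $\chi$ of degree $n-1$. The substitution $Z\to Z+\chi(Z)$ removes them from $D_j$. It leaves the term $\chi(Z_{j+1})-\chi(e^{i\omega_0}Z_j)$, which contains a factor $V_j$ and only modifies $B$. Since $\Phi$ starts at degree four, it changes only in degrees above $n$.
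\end{enumerate}
This completes the induction. \hfill$\square$

\subsection*{Coercivity}

We have $\Phi=b_1\alpha|Z|^2+b_2|Z|^4+\cdots$. The coefficient $b_1$ is the mean of $\frac12(y_0^2+y_1^2)$ on the unit circle, so it is positive. To see that $b_2$ is positive, set the variable $\alpha$ to zero and apply (H2) to small circular orbits with $D=0$. Thus $\Phi$ has a nondegenerate minimum at $|Z|^2=A^2\asymp\mu$. Put
\[
\omega_*(\m)=\vartheta(A^2)=2q_0+O(\mu).
\]

Write $Z=(A+\rho)e^{i\theta}$ with $-\frac32A\le\rho\le\mu^{1/21}$. By \eqref{eq:sup}, every ground state lies well inside this range when we choose $A+\rho=|Z|$.

Let $N=21(2n+3)$, where the integer $n$ is chosen below. On the complex domain $|\operatorname{Im}\theta|<1$, $|\rho|<2\mu^{1/21}$, the local norm of $e_{>N}$ is at most $\mu^{2n+3}$.

For $|\omega-\omega_*|\le\mu^n$, let $e^0$ be the first two terms of \eqref{eq:NF} with $\vartheta$ replaced by $\vartheta+\omega-\omega_*$. We measure energies from $\Phi(A^2)$. Then
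\[
e\cong e^0+e^1,\qquad\|e^1\|\lesssim\mu^n .
\]
Let $u_j=\theta_{j+1}-\theta_j-\omega$, reduced to $(-\pi,\pi]$. We have
\begin{gather*}
\E\sum_{i,j}D_i\cdot B_{ij}D_j\gtrsim\E|D_0|^2,\\
\Phi(|Z|^2)-\Phi(A^2)\gtrsim A^2\rho^2,\\
A|u_0|\lesssim|D_0|+|\rho_0|+|\rho_1| .
\end{gather*}
Therefore
\begin{equation}\label{eq:coercive}
\E e^0\gtrsim\mu^2\,\E(\rho_0^2+u_0^2),
\end{equation}
and $e^0$ vanishes on the rigid rotation $\rho=u=0$.

\section{D. The Quasiperiodic Configuration}

Let $\mathcal D$ be the closed set of frequencies $\omega$ such that $|e^{ij\omega}-1|\ge\mu j^{-2}$ for all $j\ge1$. Its complement in $[0,2\pi]$ has measure $O(\mu)$. Fix $\omega\in\mathcal D$ with $|\omega-\omega_*|\le\mu^n$.

\subsection*{Newton Iteration}

We look for a critical configuration $(\theta_j,\rho_j)=K(\phi+j\omega)$, where $K=(K_1,K_2)$ differs from $K^0(\phi)=(\phi,0)$ by a small periodic function. We follow the Lagrangian KAM scheme of \cite{levi,llave}, and keep track of the dependence on $\mu$.

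Let $\mathcal F[K]$ be the $L^2$ gradient of the mean energy of this configuration, and let $\mathcal L$ be its linearization. Then $\mathcal L$ is symmetric and has the form $\sum_jL_j(\phi)\tau^j$. Here $\tau$ is translation by $\omega$, and the analytic matrices $L_j$ decay exponentially. Invariance under translations of $\phi$ gives
\[
\int K'\cdot\mathcal F\,d\phi=0,\qquad\mathcal LK'=\mathcal F' .
\]

Let $\mathsf T$ be the matrix with columns $K'$ and $(0,1)^T$. Subtract from $\mathsf T^T\mathcal L\mathsf T$ the symmetric matrix whose first column is $\mathsf T^T\mathcal F'$ and whose last entry is zero. The result, $\sum_jS_j\tau^j$, is symmetric and annihilates the constant function $(1,0)^T$. Its quadratic form at $(f_1,f_2)$ is therefore
\begin{align*}
\sum_j\int\Big[&-\tfrac12S_j^{11}(\tau^jf_1-f_1)^2\\
&+2f_2S_j^{21}(\tau^jf_1-f_1)+f_2S_j^{22}\tau^jf_2\Big]d\phi .
\end{align*}
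Factoring $\tau-1$ out of $\tau^j-1$, we can write this operator as
\[
\nabla^*\mathcal N\nabla,\qquad\nabla=\operatorname{diag}(\tau-1,1).
\]
The operator $\mathcal N$ is again a sum of translations with exponentially decaying analytic coefficients.

Let $\mathcal Z$ be the space of pairs of functions whose first component has mean zero. The range of $\nabla$ is dense in $\mathcal Z$. Let $\mathcal N^0$ be the operator $\mathcal N$ for $e^0$ and $K^0$. By \eqref{eq:coercive}, $\mathcal N^0\gtrsim\mu^2$ on $\mathcal Z$ in $L^2$.

We use the analytic norms $\|f\|_s^2=\sum_k|\hat f_k|^2e^{2s|k|}$. The weight $e^{s|k|}$ commutes with $\tau$, and conjugation by it changes $\mathcal N^0$ by $O(s)$ in operator norm. So the compression of $\mathcal N$ to $\mathcal Z$ has an inverse of norm $O(\mu^{-2})$, provided that
\begin{equation}\label{eq:close}
s\le\mu^3,\qquad\|\mathcal N-\mathcal N^0\|_{s\to s}\le\mu^3 .
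\end{equation}
By Cauchy's estimates, the last norm is $O(\mu^{-1})$ times the sum of $\|e^1\|$ and the suprema of $K-K^0$, $(K-K^0)'$ and $\mathcal F'$ on the strip of width $s$.

The Newton correction is $\delta K=\mathsf Tf$, where
\[
\nabla^*\mathcal N\nabla f=-\mathsf T^T\mathcal F .
\]
The right side belongs to $\mathcal Z$. We solve the equation by inverting, in turn, $\nabla^*$, the compression of $\mathcal N$, and $\nabla$. Since $\omega\in\mathcal D$, inverting $\nabla$ or $\nabla^*$ costs a factor $O(\mu^{-1}\eta^{-2})$ when the strip is narrowed by $\eta$. The new error consists of the Taylor remainder and the subtracted matrix applied to $f$. Both are quadratic in $\mathcal F$. Thus, for an absolute exponent $k_0$ and small $\mu$,
\begin{align*}
\|\delta K\|_{s-\eta}&\le(\mu\eta)^{-k_0}\|\mathcal F[K]\|_s,\\
\|\mathcal F[K+\delta K]\|_{s-\eta}&\le(\mu\eta)^{-k_0}\|\mathcal F[K]\|_s^2 .
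\end{align*}

Start from $K^0$ and $s=\mu^3$, where the error is $O(\mu^{n-1})$. At step $m$ take $\eta=2^{-m-2}\mu^3$. If $n$ is a large enough absolute integer, \eqref{eq:close} holds at every step and the errors decay superexponentially. The limit solves $\mathcal F[K]=0$ and satisfies $|K-K^0|\le\mu^{n/2}$ on the strip of width $\mu^3/4$. The convergence is uniform, so $K$ is continuous in $(\m,\omega)$. We fix such an $n\ge40$, and this fixes $N$.

\subsection*{Comparison with All Other Configurations}

Change variables at each site by
\[
(\theta,\rho)=(K_1(\phi),\ K_2(\phi)+\varrho).
\]
From now on $u_j=\phi_{j+1}-\phi_j-\omega$, reduced to $(-\pi,\pi]$, and $d^2=\E(\varrho_0^2+u_0^2)$.

The energy density becomes $e^0(\phi,\varrho)+\tilde e^1$. On the real domain, the first and second derivatives of $\tilde e^1$ are $O(\mu^3)$ and decay exponentially with the site indices. The rigid rotation in $\phi$ is critical for the full energy and for $e^0$, hence also for $\tilde e^1$.

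Expand $\tilde e^1$ to first order in the variables $u_j,\varrho_j$ at fixed $\phi_0$. In the coefficients of $u_j$ and $\varrho_j$, replace $\phi_0$ by $\phi_j-j\omega$, at the price of a quadratic error. Stationarity then gives
\[
\E\tilde e^1=\E\big[f_0(\phi_0)+f_1(\phi_0)u_0+f_2(\phi_0)\varrho_0\big]+O(\mu^3d^2).
\]
Criticality means that $f_2=0$ and $f_0'(\phi)=f_1(\phi)-f_1(\phi-\omega)$.

Write $f_1=\sigma+\psi'$, with $\sigma$ constant and $\psi$ periodic. Then
\begin{gather*}
f_0(\phi)=\text{const}+\psi(\phi)-\psi(\phi-\omega),\\
\psi'(\phi_0)u_0=\psi(\phi_1-\omega)-\psi(\phi_0)+O(\mu^3u_0^2).
\end{gather*}
The terms with $\psi$ cancel in expectation. Adding \eqref{eq:coercive}, we obtain
\begin{equation}\label{eq:calib}
\cE(y)-\cE(K)-\sigma\,\E u_0\gtrsim\mu^2d^2
\end{equation}
for every stationary law that satisfies \eqref{eq:sup}. The number $\sigma=\sigma(\m,\omega)$ is continuous.

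Suppose that $\sigma=0$. Ground states exist by compactness, and \eqref{eq:sup} and \eqref{eq:calib} force each of them to have $d=0$. Hence $K$, with uniform $\phi$, is the only minimizing law that is stationary under the shift by one pair.

By uniqueness, the shift by one site preserves its support, which is a circle of sequences $y^\phi$. On this circle the shift is continuous and commutes with the irrational rotation by $\omega$. So it is itself a rotation, by an angle $q$ with $2q=\omega$ modulo $2\pi$. Thus $y_k=H(\phi+kq)$, where $H(\phi)=y_0^\phi$ is analytic and nonconstant.

\section{E. Positive Measure}

It remains to show that the parameters for which $\sigma=0$, for some admissible $\omega$, have positive measure.

By (H3), the open set where $-2\mu<\alpha<-\mu/2$ contains a polygonal path close to $\mathcal B$ along which $\omega_*$ varies by more than $\frac32\delta_0$. Let $\mathcal T$ be a compact tube, inside that open set, formed by all sufficiently small translates of the path. Let $\mathcal K$ be the set of $\m\in\mathcal T$ such that $\sigma(\m,\omega)=0$ for some $\omega\in\mathcal D$ with $|\omega-\omega_*(\m)|\le\mu^n$. This set is compact.

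\subsection*{Every Diophantine Frequency in an Interval Occurs}

Take any translate of the path, and any $\omega\in\mathcal D$ in a central subinterval of length $\delta_0$ of the range of $\omega_*$. Choose an arc along which $\omega_*$ passes from $\omega-\mu^n$ to $\omega+\mu^n$ and stays between these values.

At either end of the arc, compare $K$ with the rigid rotation of frequency $\omega_*$ in the variables $(\theta,\rho)$. Use the splitting of Appendix~C at frequency $\omega_*$, for which $e^1=e_{>N}$. The rigid rotation has energy at most $\mu^{2n+3}$. The mean angle increment of $K$ is $\omega$, so \eqref{eq:coercive} gives $\cE(K)\gtrsim\mu^{2n+2}$.

The rigid rotation therefore has the lower energy, and \eqref{eq:calib} forces
\[
\sigma\,(\omega_*-\omega)<0 .
\]
So $\sigma$ changes sign along the arc and vanishes at some point of it.

\subsection*{The Frequency Is Lipschitz}

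Now hold $\mu$ fixed and let the constants depend on it. Let $\m,\m'\in\mathcal K$ be close, with ground states $K,\tilde K$ and frequencies $\omega,\omega'$. Evaluate $u$, $\varrho$ and $d$ for $\tilde K$ in the coordinates attached to $(\m,\omega)$.

On $\tilde K$, the angle coordinates attached to $\m$ and to $\m'$ are both close to the argument of the linear variable \eqref{eq:Z}. Their difference is therefore a small real function, whose increments have mean zero. Hence $\E u_0=\omega'-\omega$, and $|\omega'-\omega|\le d$.

Put $f=e_\m-e_{\m'}$. By \eqref{eq:calib} and the optimality of $\tilde K$ at $\m'$,
\[
d^2\lesssim\cE_\m(\tilde K)-\cE_\m(K)\le\E f(\tilde K)-\E f(K).
\]
Let $f_0(\phi)$ be the value of $f$ on the configuration $K$ with phase $\phi$. Under the law of $\tilde K$, the means of $f$ and of $f_0(\phi_0)$ differ by $O(|\m-\m'|\,d)$.

Since $f_0$ is analytic and $\omega\in\mathcal D$, we can write
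\[
f_0(\phi)=\E f(K)+\psi(\phi+\omega)-\psi(\phi),
\]
where $\psi$ has Lipschitz constant $O(|\m-\m'|)$. By stationarity, the last two terms have mean
\[
\E[\psi(\phi_0+\omega)-\psi(\phi_1)]=O(|\m-\m'|\,d).
\]
Thus $d^2\lesssim|\m-\m'|\,d$, and so
\[
|\omega-\omega'|\lesssim|\m-\m'| .
\]

The frequency is therefore a locally Lipschitz function on $\mathcal K$. On each translate of the path it takes a set of values of measure at least $\delta_0-O(\mu)>0$. So $\mathcal K$ meets every translate in a set of positive length. By Fubini's theorem $\mathcal K$ has positive measure, which completes the proof of Theorem~2. \hfill$\square$

\end{document}
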